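# A Sharp Approximation Threshold for Thick Budget-Constrained Auctions with Comparable Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study revenue maximization in multi-unit auctions whose bidders have budgets. Call an auction *$k$-thick* if no bidder asks for more than a $1/k$ fraction of the stock of any item. Suppose that the budgets of bidders who compete for an item are within a factor $k^{1-\gamma}$ of each other, for a fixed $\gamma>0$. The bids may be arbitrary. For each fixed $k$ we give a randomized polynomial-time algorithm with approximation ratio

$$1-\frac{2/\sqrt{27}+o(1)}{\sqrt{2\pi k}},$$

where $o(1)$ tends to zero as $k$ grows. We prove that improving the constant $2/\sqrt{27}\approx0.385$ is NP-hard for large $k$, even when all budgets are equal. The threshold is the same whether or not the auctioneer may charge less than a bid. With unrestricted budgets the problem is strictly harder, and we place its constant between $1/\sqrt6\approx0.408$ and $1/2$.

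**Keywords:** auctions, winner determination, approximation threshold, discrepancy, rounding.

## 1 Introduction

When many goods are sold at once, a bidder may wish to bid on more than he can pay for. A budget-constrained auction lets him state a budget along with his bids, and the auctioneer must respect it when choosing the winners. Garg, Kumar and Pandit [9] introduced the resulting winner determination problem, BCAP. They proved it NP-hard and showed how to collect a $1/1.62$ fraction of the optimal revenue. In their model each item has a stock and each bid has a quantity limit, as in the electricity and equity markets that they mention.

Later work has concentrated on items with a single unit, under the name *maximum budgeted allocation*. The ratio was improved in [1, 2], raised to $3/4$ by Chakrabarty and Goel [6] and Srinivasan [15], and pushed slightly past $3/4$ by Kalaitzis [11]. The configuration LP cannot give more than $2\sqrt2-2$ [12]. It is NP-hard to beat $15/16$ [6], and Viswanathan [16] lowered this bound to $227/243$ under the Unique Games Conjecture.

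In this paper we return to the multi-unit model and ask what can be achieved when no single bidder is able to corner an item. There are $N$ bidders and $M$ items. Item $j$ has an integer stock $Q_j$. Bidder $i$ has budget $D_i$ and bids $b_{ij}$ per unit for up to $q_{ij}$ units of item $j$. BCAP is the integer program

$$\max\ \sum_{i=1}^N\min\Big\{D_i,\sum_{j=1}^M b_{ij}x_{ij}\Big\}\quad\text{subject to}\quad \sum_{i=1}^N x_{ij}\le Q_j,\qquad x_{ij}\in\{0,1,\dots,q_{ij}\}. \tag{1}$$

A bidder whose accepted bids exceed his budget is given the difference as a *discount*. In BCAP *without discounts* we require $\sum_j b_{ij}x_{ij}\le D_i$ instead. We write $OPT$ for the optimum of the version under discussion.

An instance is *$k$-thick* if $q_{ij}\le Q_j/k$ for all $i$ and $j$. Its *spread* is the largest ratio between the budgets of two bidders who bid on a common item.

The linear relaxation used in [9] gains nothing from thickness. Take $2k$ bidders with budget 2, each of whom wants at most one unit of each of two items. The first item has stock $k$ and bid 2, and the second has stock $2k$ and bid 1. The relaxation has value $4k$, but $OPT=3k$.

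The configuration LP does gain. Rounding it independently for each bidder, as in [8], loses at most a fraction $k^ke^{-k}/k!\sim1/\sqrt{2\pi k}$ of its value (see [17]). This is the best earlier guarantee that we know for large $k$, and for maximum multi-coverage the same bound is optimal under the Unique Games Conjecture [5]. For budget-constrained auctions it can be improved.

**Theorem 1.** *Fix $\gamma>0$. For each fixed $k$ there is a randomized polynomial-time algorithm for $k$-thick BCAP, with or without discounts, whose expected revenue is at least*

$$\Big(1-\frac{c+o(1)}{\sqrt{2\pi k}}\Big)OPT .$$

*Here $c=2/\sqrt{27}$ if the spread is at most $k^{1-\gamma}$, and $c=1/2$ for arbitrary budgets. The term $o(1)$ depends only on $k$ and $\gamma$, and tends to zero as $k\to\infty$.*

**Theorem 2.** *For all sufficiently large $k$, depending on $c$, it is NP-hard to approximate $k$-thick BCAP within $1-c/\sqrt{2\pi k}$ in each of the following cases:*

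*(a) $c<2/\sqrt{27}$ and all budgets are equal;*

*(b) $c<1/\sqrt6$ and the budgets are arbitrary.*

*Both statements hold with or without discounts, even if every quantity limit is one and all bids on an item are equal.*

Thus, for spread at most $k^{1-\gamma}$, our algorithm has the smallest possible loss up to a factor $1+o(1)$, unless $NP\subseteq BPP$. It was suggested in [9] that discounts are what make BCAP easier to approximate than the generalized assignment problem. In this regime they make no difference to the leading term.

Part (b) shows that some bound on the spread is needed for the constant $2/\sqrt{27}$. We do not determine the exact constant for arbitrary budgets. Our results are asymptotic in $k$ and do not improve the known bounds for $k=1$.

The constant can be explained as follows. A fractional solution may ask a bidder to toss a coin, and then to buy either one expensive unit or a great many cheap ones. Correlating the coins can almost eliminate the fluctuation in demand for expensive items. It cannot do so for cheap items, because each coin affects too many of them. If cheap items provide a fraction $y$ of the revenue, their demand has relative standard deviation $\sqrt{(1-y)/k}$. The loss is then $y\sqrt{1-y}/\sqrt{2\pi k}$, and this is largest at $y=2/3$.

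The algorithm uses the Gram–Schmidt walk [4], in the form analysed by Harshaw, Sävje, Spielman and Zhang [10]. We apply it in a halving scheme like that of [13]. Bansal [3] earlier combined discrepancy control with near-independence in a general rounding method. The hardness proof starts from a theorem of Chan [7]. The use of expensive items to switch bidders off comes from [6], and the test in [16] uses the length-four case of our ternary code.

### 1.1 Paper Outline

Section 2 sets up the relaxation and states the algorithm. Section 3 describes its rounding procedures, and Section 4 proves Theorem 1. Theorem 2 is proved in Appendix A.

## 2 Our Algorithm

We may assume that $\gamma\le1/2$ and that $k$ is large. Put

$$\theta=k^{-\gamma/5},\qquad \delta=\frac1{\theta^3k}\le k^{-7/10},$$

and let $K=2^L$ be the least power of two that is at least $k$. We ignore the rounding of irrational parameters. We write $x_+=\max\{x,0\}$, and $\Gamma$ denotes a standard normal variable.

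Delete bids with $b_{ij}q_{ij}=0$, and then delete items that have no bids. A *lot* of item $j$ consists of $u_j=Q_j/k\ge1$ units. So every item has a stock of $k$ lots, and a bidder takes at most one lot of it. Let $c_{ij}=b_{ij}u_j$ be the bid per lot.

Item $j$ is *small* for bidder $i$ if $b_{ij}<\delta D_i$, and *large* otherwise. A *bundle* for bidder $i$ contains a whole number of units of each large item and a real amount of each small item, within the limits $q_{ij}$. Everything in it is priced at the bid, except that, when discounts are allowed, one large unit may be *marked* with a lower price. The total price of a bundle must be at most $D_i$. Hence a bundle contains at most $1/\delta+1\le2/\delta$ large units. A large unit is *huge* if its price is at least $\theta D_i$.

In our relaxation, LP2, each bidder chooses a probability distribution over bundles. The expected total price is maximized, subject to the expected quantity of each item being within its stock. We allow a marked unit in LP2 only when the large units have total price exactly $D_i$.

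The value of LP2 is at least $OPT$. Given an allocation, go through a bidder's large units and then his small items, stopping if his budget is reached. Mark the last large unit, or take part of the last small item, as needed. This gives a bundle whose price is his payment.

For fixed $k$, LP2 can be written with polynomial size. The large part $P$ of a bundle has only $(M+1)^{O(1/\delta)}$ possibilities. We use a variable $z_{iP}$ for its probability and variables $x_{iPj}\in[0,q_{ij}z_{iP}]$ for the accompanying small items, with

$$\sum_j b_{ij}x_{iPj}\le(D_i-\mathrm{price}(P))\,z_{iP}.$$

A *menu solution* gives each bidder a list of $K$ bundles, called his *menu*. If each bidder picks a uniformly random bundle from his menu, the expected quantity of every item must be within its stock. The *value* $V$ of the solution is the expected total price. We write $V=H+S$, where $H$ is the contribution of huge units. The contributions of bidder $i$ to these three quantities are $V_i$, $H_i$ and $S_i$.

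The algorithm is shown in Figure 1.

```
algorithm thick_auction
begin
  s1: Solve LP2 and sample a menu solution from it     (Section 3.2)
  s2: Smooth each bidder's menu by exchanges           (Section 3.3)
  s3: Select one bundle from each menu                 (Section 3.4)
  s4: Trim the requests for each item to k lots        (Section 3.1)
  s5: Round the amounts of small items to integers     (Section 3.5)
end
```

**Fig. 1.** The algorithm.

## 3 The Rounding Procedures

### 3.1 Trimming

Suppose that several bundles request item $j$, and let $C$ be a positive multiple of $k$. To *trim* the item to $C$ lots, accept the requests in decreasing order of price per lot until $C$ lots have been accepted. If this splits a large unit, reject that unit entirely. What remains of each bundle is again a bundle.

**Lemma 1.** *Let $X(p)$ be the number of lots requested at a price per lot greater than $p$. Trimming retains revenue at least $(1-1/k)\int_0^\infty\min\{C,X(p)\}\,dp$.*

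*Proof.* Before a split unit is rejected, the accepted revenue equals the integral. If a unit is split, then $Cu_j\ge k$ units have been accepted and the split unit is the cheapest of them. ∎

We will also use the following bound. If $X$ has mean $\mu<C$, then

$$\mathbb E(X-C)_+\le\frac{\operatorname{Var}X}{4(C-\mu)}. \tag{2}$$

It follows from the inequality $(x-t)_+\le x^2/(4t)$, valid for $t>0$.

### 3.2 Sampling Menus

Each bidder draws $K$ independent bundles from his distribution in an optimal solution of LP2. We then trim every item to $Kk$ lots, which gives a menu solution.

**Lemma 2.** *The value of this menu solution satisfies $\mathbb EV\ge(1-2/k)\,OPT$.*

*Proof.* Fix an item and a price $p$, and let $C=Kk$. The variable $X(p)$ is a sum of independent variables in $[0,1]$. Its mean $\mu$ is at most $C$, and its variance is at most $\mu$.

If $\mu\ge C/4$, then $\mathbb E(X(p)-C)_+\le\sqrt\mu/2\le\mu/\sqrt C$. If $\mu<C/4$, the same final bound follows from (2). Since $C\ge k^2$, we get $\mathbb E\min\{C,X(p)\}\ge(1-1/k)\mu$. Now integrate over $p$, sum over the items and apply Lemma 1. ∎

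### 3.3 Exchanges Within a Menu

Fix a bidder $i$. Let $a_{ij}(t)$ be the number of lots of small item $j$ in his $t$-th bundle. A *redistribution* of his menu is a list of $K$ bundles with the same total quantity of each item, in which every marked unit stays in its bundle and keeps its price. Redistribution preserves both the feasibility and the value of a menu solution.

We call a menu *smooth* if it minimizes

$$\Phi=\sum_{t=1}^K\ \sum_{j\text{ small}}c_{ij}\,a_{ij}(t)^2$$

among its redistributions. A menu has at most $2K/\delta$ large units, so for fixed $k$ we can try every placement of them. Each placement leaves a convex quadratic program. A smooth menu can therefore be found in polynomial time.

The variance of a function on a menu will always refer to a uniformly random $t$.

**Lemma 3.** *If all menus are smooth and $V>0$, then*

$$\sum_i\ \sum_{j\text{ small for }i}c_{ij}\operatorname{Var}a_{ij}\ \le\ \frac{HS}{V}+2\theta V .$$

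*Proof.* Fix a bidder with $V_i>0$, and write $D=D_i$ and $a(t)=(a_{ij}(t))_j$. In bundle $t$, let $h_t$ be the price of the huge units, $s_t$ the rest of the price, and $r_t\le s_t$ the price of the small items.

Any two vectors $a(t)$ and $a(t')$ are comparable coordinatewise. Otherwise each bundle has more of some small item than the other, and exchanging tiny amounts of equal price would reduce $\Phi$. All coordinates lie in $[0,1]$. So, for independent uniform $t$ and $t'$,

$$\sum_jc_{ij}\operatorname{Var}a_{ij}=\tfrac12\,\mathbb E\sum_jc_{ij}\big(a_{ij}(t)-a_{ij}(t')\big)^2\le\tfrac12\,\mathbb E|r_t-r_{t'}|=\mathbb E(r_{t'}-r_t)_+ . \tag{3}$$

Consider a pair with $r_{t'}>r_t$, so that $a(t')\ge a(t)$. We must have $h_t+s_t=D$, since otherwise moving a little of a small item from $t'$ to $t$ would reduce $\Phi$. We claim that

$$r_{t'}-r_t\le h_ts_{t'}/D+2\theta D. \tag{4}$$

For this we may assume that $r_{t'}-r_t>\theta D$.

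Suppose that bundle $t$ has an unmarked, non-huge unit of a large item $j$, and that bundle $t'$ has fewer units of $j$ than bundle $t$. Move this unit to $t'$. In return, move $\lambda(a(t')-a(t))$ from $t'$ to $t$, where $\lambda=b_{ij}/(r_{t'}-r_t)\in(0,1)$. Both total prices are unchanged and the quantity limits still hold, but $\Phi$ decreases. So no such unit exists.

It follows that the unmarked, non-huge large units of $t$ can be matched to distinct units of the same items in $t'$. Each of the two bundles has at most one marked unit, and hence

$$s_t-r_t\le s_{t'}-r_{t'}+2\theta D .$$

Therefore $r_{t'}-r_t\le s_{t'}+h_t-D+2\theta D$. Since $(D-h_t)(D-s_{t'})\ge0$, this gives (4).

For every pair we now have $(r_{t'}-r_t)_+\le h_ts_{t'}/D+2\theta(h_t+s_t)$. Because $D\ge V_i$, the right side of (3) is at most $H_iS_i/V_i+2\theta V_i$. The function $HS/(H+S)$ is concave and homogeneous, and therefore superadditive. Summing over the bidders completes the proof. ∎

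### 3.4 Selecting Bundles

A variable $Z$ is *subgaussian with parameter $s$* if $\mathbb Ee^{\lambda Z}\le e^{s\lambda^2/2}$ for all real $\lambda$. Such a variable has $\mathbb EZ^2\le s$ and $\mathbb EZ^4=O(s^2)$. We need two known facts.

**Fact 1** (Gram–Schmidt walk [10], with robustness parameter $1-\theta$). *Given vectors $d_i$ of Euclidean norm at most $\xi$, one can sample in polynomial time signs $z_i\in\{\pm1\}$, each of mean zero, with the following properties. For every real vector $w$, the sum $\sum_iw_iz_i$ is subgaussian with parameter $\|w\|^2/(1-\theta)$. Every coordinate of $\sum_iz_id_i$ is subgaussian with parameter $\xi^2/\theta$.*

**Fact 2** (Lindeberg). *Let $Z_g$ be independent variables of mean zero and total variance $\sigma^2$. For every 1-Lipschitz function $F$,*

$$\Big|\mathbb EF\Big(\sum_gZ_g\Big)-\mathbb EF(\sigma\Gamma)\Big|=O\Big(\Big(\sum_g\mathbb E|Z_g|^3\Big)^{1/3}\Big).$$

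To obtain Fact 2, convolve $F$ with a Gaussian of width $h$, and replace the summands by Gaussians one at a time. The error is $O(h+h^{-2}\sum_g\mathbb E|Z_g|^3)$, and we optimize over $h$.

The selection works as follows. Assign the bidders independently and uniformly to $G=\lceil1/\theta\rceil$ groups. Each group, independently of the others, performs $L$ rounds.

In a round, every bidder splits his surviving bundles into two equal halves. For each half, consider the average vector of lots of large items. Let $d_i$ be half the difference of these two vectors. Its entries have absolute value at most 1, and their absolute values sum to at most $2/\delta$, so $\|d_i\|^2\le2/\delta$. The signs from Fact 1 decide which half each bidder keeps. After $L$ rounds, bidder $i$ has one bundle $t_i$ left.

**Lemma 4.** *Each $t_i$ is uniform, and the following hold.*

*(a) For any real functions $f_i$ on the menus, $\operatorname{Var}\sum_if_i(t_i)\le(1+2\theta)\sum_i\operatorname{Var}f_i$.*

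*(b) For each item, the number of lots requested by bidders for whom it is large has variance $O(\theta k\log k)$.*

*(c) If $0\le f_i\le1$ and $\sum_i\mathbb Ef_i\le k$, then*

$$\mathbb E\Big(\sum_i\big(f_i(t_i)-\mathbb Ef_i\big)\Big)_+\le\sqrt{\frac{1+2\theta}{2\pi}\sum_i\operatorname{Var}f_i}\ +\ O\big(\theta^{1/6}\sqrt k\log k\big).$$

*Proof.* Fix the groups. Every sign is unbiased given the earlier rounds, so $t_i$ is uniform.

Let $f_i^s$ be the average of $f_i$ over the bundles that survive $s$ rounds. This is a martingale. Its increments have the form $z_iw_i^s$, where $w_i^s$ is determined by the earlier rounds, and $\sum_s\mathbb E(w_i^s)^2=\operatorname{Var}f_i$.

Increments from different rounds or different groups are orthogonal. Fact 1 therefore gives (a). It also bounds the variance in (b) by $GL\cdot2/(\theta\delta)=O(\theta k\log k)$. The means do not depend on the grouping, so both bounds remain true when the groups are random.

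For (c), let $\mu_g=\sum_{i\in g}\mathbb Ef_i$ and $Z_g=\sum_{i\in g}f_i(t_i)-\mu_g$. Since $0\le f_i\le1$, we have $(w_i^s)^2\le|w_i^s|\le f_i^{s-1}$. Given the earlier rounds, the $s$-th increment of $Z_g$ is thus subgaussian with parameter $2R$, where $R=\sum_{i\in g}f_i^{s-1}$.

The argument for (a) gives $\mathbb ER^2\le\mu_g^2+2\mu_g$. So the increment has fourth moment $O((\mu_g+1)^2)$. By Minkowski's inequality,

$$\mathbb E|Z_g|^3=O\big(L^3(\mu_g+1)^{3/2}\big).$$

Over the random grouping, the mean and the variance of $\mu_g$ are both at most $k/G$. The expectation of $\sum_g\mathbb E|Z_g|^3$ is therefore $O(L^3k^{3/2}G^{-1/2})$.

For each fixed grouping the $Z_g$ are independent. Apply Fact 2 with $F(x)=x_+$, for which $\mathbb EF(\sigma\Gamma)=\sigma/\sqrt{2\pi}$, and bound $\sigma^2$ by (a). Averaging over the grouping with Jensen's inequality gives (c). ∎

### 3.5 Rounding Small Items

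The last procedure is the rounding of Shmoys and Tardos [14], written with prefix constraints so that it respects the quantity limits.

**Lemma 5.** *Given one bundle per bidder, together within the stocks, we can find in polynomial time a feasible integer allocation whose revenue is at least $1-2\delta$ times their total price.*

*Proof.* Measure quantities in units. Keep the integer parts, and let $f_{ij}$ be the fractional parts. Order each bidder's small items by decreasing bid. Maximize $\sum b_{ij}z_{ij}$ subject to

$$0\le z_{ij}\le\lceil f_{ij}\rceil,\qquad\sum_iz_{ij}\le\Big\lceil\sum_if_{ij}\Big\rceil,\qquad\sum_{j\in J}z_{ij}\le\Big\lceil\sum_{j\in J}f_{ij}\Big\rceil\ \text{ for each prefix $J$ of bidder $i$}.$$

The constraints form two laminar families, so there is an integral optimum. Its value is at least that of $f$. Replacing $f$ by $z$ respects all stocks and quantity limits.

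By summation by parts, the total price for bidder $i$ grows by at most his highest small bid, which is less than $\delta D_i$. If it now exceeds $D_i$, remove small units until it does not. Such a bidder keeps more than $(1-\delta)D_i$ out of less than $(1+\delta)D_i$. ∎

## 4 Correctness and Performance

The algorithm runs in polynomial time for fixed $k$, and its output is feasible by Lemma 5. To bound its revenue, condition on the smooth menu solution obtained in step **s2**. We may assume that $V>0$. All error terms below depend only on $k$ and $\gamma$.

Let $X_j(p)$ be the number of lots of item $j$ that the selected bundles request at a price per lot greater than $p$. Let $\mu_j(p)=\mathbb EX_j(p)\le k$. Item $j$ contributes $V^j=\int_0^\infty\mu_j(p)\,dp$ to $V$, and we split this as $V^j=H^j+S^j$ according to whether the units are huge.

By Lemmas 1 and 5, the expected revenue is at least

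$$(1-2\delta)\Big(1-\frac1k\Big)\Big(V-\sum_j\ell_j\Big),\qquad\text{where}\quad\ell_j=\int_0^\infty\mathbb E\big(X_j(p)-k\big)_+\,dp. \tag{5}$$

Define the *threshold price* of item $j$ by

$$\tau_j=\min\{p\ge0:\mu_j(p)\le(1-\theta)k\}.$$

If $\tau_j>0$, then in expectation at least $(1-\theta)k$ lots are requested at price $\tau_j$ or more. In all cases we therefore have

$$(1-\theta)k\,\tau_j\le V^j. \tag{6}$$

Let $W_j=\sum_i\operatorname{Var}a_{ij}$, where the sum runs over the bidders for whom $j$ is small and $c_{ij}\ge\tau_j$.

**Lemma 6.** *For every item $j$, $\ \ell_j\le\tau_j\sqrt{(1+2\theta)W_j/(2\pi)}+o(V^j/\sqrt k)$.*

*Proof.* Each bidder requests at most one lot, so Lemma 4(a) gives $\operatorname{Var}X_j(p)\le2\mu_j(p)$. For $p\ge\tau_j$, inequality (2) bounds the integrand of $\ell_j$ by $\mu_j(p)/(2\theta k)$. These prices contribute at most $V^j/(2\theta k)=o(V^j/\sqrt k)$.

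For $p<\tau_j$, the integrand is at most $\mathbb E(X_j-\mathbb EX_j)_+$, where $X_j$ is the total number of lots requested. Split $X_j$ into three parts.

- The requests of bidders for whom $j$ is large have variance $o(k)$, by Lemma 4(b).
- The other requests with $c_{ij}<\tau_j$ have mean at most $\theta k$. Their variance is at most $2\theta k$, by Lemma 4(a).
- Lemma 4(c) applies to the remaining requests, whose individual variances sum to $W_j$.

Hence $\mathbb E(X_j-\mathbb EX_j)_+\le\sqrt{(1+2\theta)W_j/(2\pi)}+o(\sqrt k)$. Multiply by $\tau_j$, and use (6) for the error term. ∎

The next lemma is the only place where the spread is used.

**Lemma 7.** *If the spread is at most $k^{1-\gamma}$ and $W_j>0$, then $(1-\theta)k\,\tau_j\le S^j+\theta H^j$.*

*Proof.* We may assume that $\tau_j>0$. Since $W_j>0$, some bidder $i$ satisfies $\tau_j\le c_{ij}<\delta D_iu_j$. The spread is at most $\theta^5k=\theta^2/\delta$. So a huge unit of item $j$, requested by any bidder $i'$, has price per lot at least

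$$\theta D_{i'}u_j\ \ge\ \delta D_iu_j/\theta\ >\ \tau_j/\theta .$$

In expectation at least $(1-\theta)k$ lots are requested at price $\tau_j$ or more. Whether or not they consist of huge units, they contribute at least $\tau_j$ per lot to $S^j+\theta H^j$. ∎

*Proof of Theorem 1.* Put $y=S/V$. By Lemma 3,

$$\sum_j\tau_jW_j\le\big(y(1-y)+2\theta\big)V .$$

The Cauchy–Schwarz inequality gives

$$\sum_j\tau_j\sqrt{W_j}\le\Big(\sum_{j:W_j>0}\tau_j\Big)^{1/2}\Big(\big(y(1-y)+2\theta\big)V\Big)^{1/2}. \tag{12}$$

For arbitrary budgets, (6) bounds the first sum on the right by $V/((1-\theta)k)$. Since $y(1-y)\le1/4$, the right side is at most $(1/2+o(1))V/\sqrt k$.

If the spread is at most $k^{1-\gamma}$, Lemma 7 bounds the same sum by $(y+\theta)V/((1-\theta)k)$. Since $y^2(1-y)\le4/27$, the right side is at most $(2/\sqrt{27}+o(1))V/\sqrt k$.

In either case Lemma 6 gives $\sum_j\ell_j\le(c+o(1))V/\sqrt{2\pi k}$. Substitute this in (5), note that $\delta=o(1/\sqrt k)$, and apply Lemma 2. ∎

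## A Hardness of BCAP

Let $n\ge3$, and let $\mathcal C$ be a subgroup of $\mathbb Z_3^n$. Suppose that any two coordinates of a uniformly random element of $\mathcal C$ are independent and uniform.

An instance of Max-$\mathcal C$ has $n$ disjoint sets of variables and a list of constraints $(v_1,\dots,v_n;a_1,\dots,a_n)$. In each constraint, $v_t$ comes from the $t$-th set and $a_t\in\mathbb Z_3$. An assignment $\alpha$ of values in $\mathbb Z_3$ satisfies the constraint if $(\alpha(v_t)-a_t)_t\in\mathcal C$.

**Fact 3** (Chan [7]). *For every $\varepsilon>0$ it is NP-hard to distinguish between the following cases. YES: some assignment satisfies at least a $1-\varepsilon$ fraction of the constraints. NO: every assignment satisfies at most a $|\mathcal C|/3^n+\varepsilon$ fraction.*

In both reductions below, the allocation for the YES case uses no discounts, while the bound for the NO case allows them. Each reduction therefore covers both versions of BCAP.

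### A.1 Pools of Bidders

Choose $w=3^{r-1}$ with $k^{3/4}\le w<3k^{3/4}$. We take $\mathcal C$ to be the ternary simplex code. It has one coordinate for a representative $x$ of each one-dimensional subspace of $\mathbb F_3^r$, and its words are $(\langle\zeta,x\rangle)_x$ for $\zeta\in\mathbb F_3^r$. Its length is $n=(3w-1)/2$, its coordinates are uniform and pairwise independent, and every nonzero word has exactly $w$ nonzero entries. Set $\varepsilon=3^{-n}k^{-5}$.

We first make the instance regular. Replace each variable by as many clones as it has occurrences, and let a random constraint use independent uniformly random clones of its variables. An assignment to the clones acts as a randomized assignment to the original variables, so both cases of Fact 3 are preserved. Every variable is now equally likely to occur in a random constraint.

A *literal* is a pair $(v,a)$, where $v$ is a variable and $a\in\mathbb Z_3$. A *pool* with parameters $(T,\kappa)$ consists of $T$ disjoint copies of the instance, with $\kappa$ bidders for each literal of each copy.

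To draw a *block* from one copy, choose a random constraint and a uniform word $c\in\mathcal C$. Then choose, for each $t$, a uniformly random bidder of the literal $(v_t,a_t+c_t)$. A *sample* of the pool consists of one independent block from each copy. It contains $m=Tn$ distinct bidders, and all bidders of the pool are equally likely to appear in it. Note that

$$Tw=2m/3+T/3 .$$

We will divide the bidders into *idle* and *active* ones. A division is *balanced* if exactly $\kappa$ of the $3\kappa$ bidders of each variable are idle. Let $A$ be the number of active bidders in a random sample.

**Lemma 8.** *In the YES case, some balanced division has $\Pr[A>Tw]\le T\varepsilon$. In the NO case, for every balanced division, the number of active bidders in each block is within total variation distance $k^{-5}$ of $\mathrm{Bin}(n,2/3)$.*

*Proof.* An assignment $\alpha$ defines a balanced division, in which the bidders of the literals $(v,\alpha(v))$ are idle. The active positions of a block are then the nonzero entries of the vector

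$$(\alpha(v_t)-a_t-c_t)_t .$$

If the constraint is satisfied, this vector lies in $\mathcal C$ and has at most $w$ nonzero entries. This proves the first statement.

In the NO case the vector lies in any given coset of $\mathcal C$ with probability at most $|\mathcal C|/3^n+\varepsilon$. Indeed, we can shift $\alpha$ by a constant on each of the $n$ sets of variables so as to move that coset to $\mathcal C$. The vector is uniform within its coset, so it is within distance $3^n\varepsilon=k^{-5}$ of uniform.

Now take any balanced division. Independently for each variable $v$, let $\alpha(v)=a$ with probability equal to the idle fraction of the literal $(v,a)$. These three probabilities sum to one. The variables of a block are distinct, so its pattern of active positions has the same distribution under the division as under the random $\alpha$. The second statement follows by averaging over $\alpha$. ∎

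### A.2 Equal Budgets

*Proof of Theorem 2(a).* Take one pool with $T=\lceil k/w\rceil$ and $\kappa=Tw\ge k$. Then $T=O(k^{1/4})$ and $m=(3/2+o(1))k$. Each bidder's budget $D$ is his probability of appearing in a sample. The budgets are equal and sum to $m$. The auction has two kinds of items.

- Each variable has an item, on which its $3\kappa$ bidders bid $D$.
- Each possible sample has an item, on which its $m$ bidders bid the probability of that sample.

All stocks are $\kappa$ and all quantity limits are one. The auction is $k$-thick, and for fixed $k$ it has polynomial size. Each bidder's bids on sample items add up to exactly $D$.

In the YES case, take the division from Lemma 8. Give each idle bidder a unit of his variable's item. For each sample with $A\le Tw$, give one unit of its item to each of its active bidders. The revenue is at least $(1-T\varepsilon)m$.

In the NO case, take any allocation, and call a bidder idle if he receives his variable's item. The budgets of the active bidders sum to $\mathbb EA$. The revenue is therefore at most

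$$m-\mathbb EA+\mathbb E\min\{A,Tw\}=m-\mathbb E(A-Tw)_+ .$$

Each variable has at most $\kappa$ idle bidders. Declaring more bidders idle can only increase this bound, so we may assume that the division is balanced. By Lemma 8, $A$ is then within distance $Tk^{-5}$ of $\mathrm{Bin}(m,2/3)$. This distribution has mean $Tw-O(k^{1/4})$ and variance $2m/9$. By Fact 2,

$$\frac{\mathbb E(A-Tw)_+}{m}=(1+o(1))\frac{\sqrt{2m/9}}{m\sqrt{2\pi}}=\frac{2/\sqrt{27}+o(1)}{\sqrt{2\pi k}} .$$

Since $T\varepsilon=o(1/\sqrt k)$, the two cases are separated by the claimed ratio. ∎

### A.3 Arbitrary Budgets

When budgets differ widely, an item can be cheap for some bidders and exhaust the budgets of others. We exploit this by stacking pools. The divisions that arise need no longer be balanced, so we first extend Lemma 8.

For a division of a pool, let $I_v$ be the number of idle bidders of variable $v$, and put

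$$\Delta=\frac m{3\kappa}\operatorname{avg}_v|I_v-\kappa| .$$

**Lemma 9.** *Consider the NO case, with $m=\Theta(k)$. For every division of the pool, $\mathbb E|A-Tw|=O(\sqrt k+\Delta)$. Moreover, uniformly over all convex 1-Lipschitz functions $F$,*

$$\mathbb EF(A-\mathbb EA)\ge\mathbb EF\big(\sqrt{2m/9}\,\Gamma\big)-o(\sqrt k+\Delta).$$

*Proof.* Change the status of $|I_v-\kappa|$ bidders of each variable $v$ so that the division becomes balanced. Let $A'$ be the new number of active bidders in a sample. The expected number of changed bidders in a sample is $\Delta$, and $A'$ is within distance $Tk^{-5}$ of $\mathrm{Bin}(m,2/3)$. The first statement follows.

For the second, split the centred variables into contributions of blocks $\beta$:

$$X=A'-\mathbb EA'=\sum_\beta X_\beta,\qquad A-\mathbb EA-X=\sum_\beta\Xi_\beta .$$

The pairs $(X_\beta,\Xi_\beta)$ are independent and have mean zero, and $\sum_\beta\mathbb E|\Xi_\beta|\le2\Delta$.

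Let $\tilde F$ be the convolution of $F$ with a Gaussian of width $h=k^{9/20}$. It is convex and 1-Lipschitz, with $|\tilde F-F|\le h$ and $|\tilde F''|\le1/h$. By convexity,

$$\mathbb E\tilde F(A-\mathbb EA)\ge\mathbb E\tilde F(X)+\sum_\beta\mathbb E\big[\tilde F'(X)\,\Xi_\beta\big].$$

Since $X-X_\beta$ is independent of $\Xi_\beta$,

$$\big|\mathbb E[\tilde F'(X)\Xi_\beta]\big|=\big|\mathbb E[(\tilde F'(X)-\tilde F'(X-X_\beta))\,\Xi_\beta]\big|\le\mathbb E|X_\beta\Xi_\beta|/h .$$

By Lemma 8 and Hoeffding's inequality, $|X_\beta|\le\sqrt n\log k$ except with probability $O(k^{-5})$. Both $X_\beta$ and $\Xi_\beta$ are always $O(n)$. So these terms sum to $O(1+\Delta\sqrt n\log k/h)$, which is $O(1)+o(\Delta)$ because $\sqrt n=O(k^{3/8})$.

Finally, Fact 2 applied to the binomial distribution gives $\mathbb E\tilde F(X)\ge\mathbb EF(\sqrt{2m/9}\,\Gamma)-o(\sqrt k)$. ∎

*Proof of Theorem 2(b).* Fix a number $\Lambda$ of levels. Implied constants may depend on $\Lambda$. Put

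$$T=\Big\lceil\frac k{\Lambda w}\Big\rceil,\qquad m=Tn,\qquad Q=\Lambda Tw,\qquad\kappa_l=(\Lambda-l+1)Tw\quad(1\le l\le\Lambda).$$

Starting from $P_\Lambda=1$ and working downwards, define

$$U_l=\sum_{d=l}^\Lambda P_d,\qquad P_{l-1}=\frac{m}{3\kappa_l}\,U_l. \tag{7}$$

All these weights are $\Theta(1)$.

*The auction.* There is one pool at level 1. Each possible sample of a pool at level $l<\Lambda$ has its own pool at level $l+1$. Pools at level $l$ have parameters $(T,\kappa_l)$.

A *path* of length $d$ is a sequence of samples $(\omega_1,\dots,\omega_d)$, starting in the first pool, in which each sample is drawn from the pool attached to the previous one. The probability of a path is the product of the probabilities of its samples.

A path of length $d$, where $0\le d<\Lambda$, has one item for each variable of the pool at level $d+1$ to which it leads. A path of length $\Lambda$ has a single item. The items of a path of length $d$ have equal prices, which sum to $P_d$ times the probability of the path. Every item has stock $Q\ge k$. All bids on an item equal its price, and all quantity limits are one.

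The bidders in $\omega_1,\dots,\omega_d$ bid on every item of that path, and we call these *path bids*. Each bidder also bids on the item of his own variable. His budget is the sum of his path bids.

The budgets in a pool at level $l$ are equal, and they sum to $mU_l$ times the probability of the path leading to the pool. By (7), each budget therefore equals the price of the item of the bidder's variable. The total of all budgets is $B=m\sum_{l=1}^\Lambda U_l$. For fixed $k$ and $\Lambda$ the auction has polynomial size.

*The YES case.* Use the division of Lemma 8 in every pool. Give each idle bidder a unit of his variable's item. Accept all path bids of active bidders on those paths whose samples each have at most $Tw$ active bidders. An item of a path of length $d$ then sells at most $dTw+(\Lambda-d)Tw=Q$ units. The revenue is at least $(1-\Lambda T\varepsilon)B$.

*The NO case.* Take any allocation, and call a bidder idle if he receives his variable's item. Say that an idle bidder *requests* that item, and that an active bidder requests every item on which he has a path bid. Each bidder's requests are worth exactly his budget.

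Let $p_j$ be the price of item $j$, and let $e_j$ be its number of requests minus $Q$. The revenue is at most $B-\mathcal L$, where

$$\mathcal L=\sum_jp_j(e_j)_+ .$$

We will show that

$$\mathcal L\ge(1-o(1))\sqrt{\frac1{2\pi}\cdot\frac{2m}9\sum_{l=1}^\Lambda U_l^2}. \tag{8}$$

The right side is $O(\sqrt k)$, so we may assume that $\mathcal L=O(\sqrt k)$.

Draw a random path of length $\Lambda$, and let $A_l$ be the number of active bidders in $\omega_l$. Among the items of its prefix of length $d$, the item of variable $v$ has

$$e=\sum_{l\le d}(A_l-Tw)+(I_v-\kappa_{d+1}). \tag{9}$$

The last term is absent when $d=\Lambda$. Let $\bar e_d$ be the average of $e$ over the items of this prefix, and put $Z=\sum_{d=0}^\Lambda P_d\bar e_d$. Then $\mathbb EZ=\sum_jp_je_j$, and $\mathcal L\ge\mathbb EZ_+$ by convexity.

For the pool at level $l$ on the path we have

$$\mathbb E[A_l\mid\omega_1,\dots,\omega_{l-1}]=m-\frac m{3\kappa_l}\operatorname{avg}_vI_v .$$

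Combining this with (7), (9) and $Tw=2m/3+T/3$ gives

$$Z=\sum_{l=1}^\Lambda U_l\big(A_l-\mathbb E[A_l\mid\omega_1,\dots,\omega_{l-1}]\big)-\frac T3\sum_{l=1}^\Lambda U_l. \tag{10}$$

In particular $\sum_jp_je_j=O(T)$, and so

$$\sum_jp_j|e_j|=2\mathcal L+O(T)=O(\sqrt k). \tag{11}$$

Let $\Delta_l$ be the value of $\Delta$ for the pool at level $l$ on the path. We claim that $\mathbb E\Delta_l=O(\sqrt k)$ for every $l$. Suppose that this holds for all $l\le d$, where $d<\Lambda$. Lemma 9 then gives $\mathbb E|A_l-Tw|=O(\sqrt k)$ for these $l$. By (9) and (11), $\mathbb E\operatorname{avg}_v|I_v-\kappa_{d+1}|=O(\sqrt k)$ in the next pool. This proves the claim by induction.

Now replace the centred terms in (10) by independent Gaussians of variance $2m/9$, in the order $l=\Lambda,\dots,1$. At each step, condition on the earlier samples and average over the Gaussians already introduced. The expected positive part is then a convex, $U_l$-Lipschitz function of the term being replaced. By Lemma 9, the replacement increases its expectation by at most $o(\sqrt k+\mathbb E\Delta_l)=o(\sqrt k)$. The last sum in (10) is also $o(\sqrt k)$. This proves (8).

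*The ratio.* Since $m=(3/2+o(1))k/\Lambda$, inequality (8) gives

$$\frac{\mathcal L}B\ge\frac{1-o(1)}{\sqrt{2\pi k}}\cdot\frac2{\sqrt{27}}\cdot\frac{\sqrt{\Lambda\sum_lU_l^2}}{\sum_lU_l}.$$

As $k\to\infty$, (7) shows that $U_{\Lambda-i}$ tends to $\prod_{s=1}^i\big(1+\frac1{2s}\big)$. This product is asymptotic to $2\sqrt{i/\pi}$ as $i$ grows. Letting first $k$ and then $\Lambda$ tend to infinity, the last factor above therefore tends to $\sqrt{9/8}$. Since $(2/\sqrt{27})\sqrt{9/8}=1/\sqrt6$, every $c<1/\sqrt6$ is obtained by taking $\Lambda$ large and then $k$ large. ∎
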